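# Exact Error Curves of the Common-directions Method With Subsampled Newton Directions for High-dimensional Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subsampled Newton directions have been recommended for the common-directions method because changing the subsample makes them diverse. We ask how much this diversity is worth. We answer exactly for least squares with Gaussian or randomly rotated data, in the limit where instances and features grow proportionally and the number of iterations is fixed. We assume that regularization is negligible, that each subset has more instances than there are features, and that subsampled systems are solved exactly. For any schedule of possibly overlapping subsets, we find the smallest error reachable by combining subsampled Newton solves. With one subset per iteration, it depends only on the subset sizes, so no change of subsets improves on keeping one subset of the largest size. With disjoint subsets, the full-memory common-directions method attains this error in any order. If $K$ disjoint subsets of equal size are used cyclically, then $K$ stored updates are necessary and sufficient to attain it at every iteration, while the Mixed strategy with only three directions attains it throughout the first cycle.**

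## I. Introduction

The common-directions method of Wang et al. [1] and Lee et al. [2] minimizes a quadratic model over a few stored directions. Yen and Lin [3] proposed to supply it with subsampled Newton directions [4], arguing that such directions are diverse unless they are already close to the Newton direction. Their implementation partitions the data, cycles through the parts, and stores both past search directions and past updates.

Their argument concerns directions computed at nearly the same gradient. It leaves open whether, over a whole run, changing the subset is better than never changing it. The literature on variable preconditioning points both ways. Knyazev and Lashuk [5] showed that changing preconditioners can slow the conjugate gradient (CG) method to the speed of steepest descent, but they also observed random preconditioners beating a fixed one. Worst-case results on memory, such as those of Kuruzov et al. [6] for gradient directions, do not settle the question for typical data.

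The closest results concern least squares with random orthogonal sketches. Lacotte and Pilanci [7] found the optimal asymptotic rate for one fixed sketch. Lacotte et al. [8] found the rate for independently refreshed sketches and showed that heavy-ball momentum does not improve it. The parts of a partition are neither identical nor independent, and their Hessians do not commute. Neither analysis covers them, or rules out a faster method that exploits their dependence.

In this work, we solve the problem for all schedules of subsets under the assumptions of Section III-A. We determine the smallest reachable error, allowing unlimited memory and arbitrary coefficients. The fixed-sketch rate of [7] is a special case, and we show that no schedule with subsets of the same size improves on it per solve. We then prove that the common-directions method attains the smallest error when the subsets are disjoint, and we determine the memory it needs. To our knowledge, these results are new for changing subsets.

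Section II reviews the method. Section III gives the smallest reachable error, and Section IV shows when it is attained. Section V discusses algorithmic consequences, and Section VI concludes. All proofs are in the appendix.

## II. Review of the Common-directions Method With Subsampled Newton Directions

Let $X\in R^{l\times n}$ hold $l$ instances with $n$ features, and let $\mathbf y$ hold their labels. We consider

$$\min_{\mathbf w} f(\mathbf w)\equiv\frac12\mathbf w^T\mathbf w+\frac C2\|\mathbf y-X\mathbf w\|^2,$$

with minimizer $\mathbf w^*$ and Hessian $H=I+CX^TX$. For a subset $S$ of the instances, the subsampled Hessian is

$$\tilde H_S=I+\frac{Cl}{|S|}X_S^TX_S .$$

The method starts from $\mathbf w_0=\mathbf 0$. At iteration $k$, it takes a collection $\mathcal S_k$ of subsets and computes the *search directions*

$$-\tilde H_S^{-1}\mathbf g_k,\qquad S\in\mathcal S_k,\qquad \mathbf g_k\equiv\nabla f(\mathbf w_k).$$

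Together with some stored directions, they form the columns of a matrix $P_k$. The next iterate $\mathbf w_{k+1}$ minimizes $f$ over $\mathbf w_k+\operatorname{range}(P_k)$, and $\mathbf u_k=\mathbf w_{k+1}-\mathbf w_k$ is the *update*. Since $f$ is quadratic, no line search is needed.

The method has *full memory* if it stores all past search directions. With one subset per iteration, it has *memory* $(p,q)$ if it stores the last $p$ search directions and the last $q$ updates, or as many as exist. Memory $(0,0)$ is the subsampled Newton method with exact line search, and $(0,1)$ is the method of Wang et al. [9]. The **Mixed** strategy of [2], [3] has $p=q$ and uses $2p+1$ directions.

We measure progress by

$$\operatorname{err}(\mathbf w)\equiv\frac{f(\mathbf w)-f(\mathbf w^*)}{f(\mathbf 0)-f(\mathbf w^*)}=\frac{\|\mathbf w-\mathbf w^*\|_H^2}{\|\mathbf w^*\|_H^2}.$$

## III. The Limit of Direction Diversity

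In this section, we find the smallest error reachable with a given schedule.

### A. Assumptions and Notation

Limits are taken as $l\to\infty$ with $k$ fixed, and limits of random quantities are in probability.

*Assumption 1:* We have $n/l\to\gamma\in(0,1)$ and $X=UF$, where $F\in R^{n\times n}$ is invertible. The factor $U$ is uniformly distributed over the $l\times n$ matrices with orthonormal columns and is independent of $(F,U^T\mathbf y)$. Moreover, $U^T\mathbf y\ne\mathbf 0$ and $C\sigma_{\min}(X)^2\to\infty$.

The last condition makes regularization negligible. The distributional condition holds in two standard cases.

1) The instances are independent $N(\mathbf 0,\Sigma)$ vectors, and the labels follow a linear model with independent Gaussian noise of constant variance. Here regularization is negligible if $Cl\lambda_{\min}(\Sigma)\to\infty$.
2) Arbitrary data $(X,\mathbf y)$ with $X$ of full column rank are multiplied from the left by a uniformly random orthogonal matrix. This leaves $f$ unchanged.

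*Assumption 2:* The instances are split, independently of the data, into a fixed number $d$ of *cells*. The fraction of instances in cell $c$ tends to $\pi_c>0$. Each $\mathcal S_k$ is a fixed nonempty collection of distinct *admissible* subsets, that is, unions $S$ of cells whose limiting fraction satisfies $\gamma<\pi_S<1$.

Independently sampled subsets are covered by taking the cells of their Venn diagram. For nonempty unions of cells $S$ and $T$, define

$$r_{ST}=\frac{\gamma\,\pi_{S\cap T}}{\pi_S\pi_T},\qquad r_S=r_{SS}=\lim\frac n{|S|},\qquad \rho_S=\frac{r_S-\gamma}{1-\gamma}.$$

For a collection $\mathcal S$ of admissible subsets, define

$$\delta(\mathcal S)=1-\frac{\mathbf 1^TG^{-1}\mathbf 1}{1-\gamma},\qquad G=\left[\frac1{1-r_{ST}}\right]_{S,T\in\mathcal S}.\tag{1}$$

The appendix shows that $G$ is positive definite. For a single subset, $\delta(\{S\})=\rho_S\in(0,1)$.

### B. The Smallest Reachable Error

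Let $\mathcal M_0=\{\mathbf 0\}$ and

$$\mathcal N_k=\operatorname{span}\{\mathbf g_0\}+\sum_c\tilde H_c\mathcal M_k,\qquad \mathcal M_{k+1}=\sum_{S\in\mathcal S_k}\tilde H_S^{-1}\mathcal N_k.\tag{2}$$

Both $H$ and $\tilde H_S$ are weighted means of the $\tilde H_c$. Hence $\mathcal N_k$ contains the gradient at every point of $\mathcal M_k$, and $\mathcal M_k\subseteq\mathcal M_{k+1}$.

It follows that $\mathbf w_k\in\mathcal M_k$ for the common-directions method with any memory. The same holds for any use of momentum and for averaging methods such as GIANT [10]. The space also allows many solves per subset in each iteration, with right-hand sides built from Hessian-vector products on individual cells. Its dimension typically grows exponentially with $k$.

*Theorem 1:* Under Assumptions 1 and 2,

$$\min_{\mathbf w\in\mathcal M_k}\operatorname{err}(\mathbf w)\ \to\ \epsilon_k\equiv\frac{\theta_k}{1-\gamma+\gamma\theta_k},\qquad \theta_k\equiv\prod_{j<k}\delta(\mathcal S_j).$$

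We say that a method *attains the bound* at $k$ if $\operatorname{err}(\mathbf w_k)\to\epsilon_k$.

### C. Interpretation

Each factor of $\theta_k$ involves a single iteration. Overlaps within $\mathcal S_j$ matter through (1), but the relation between subsets of different iterations has no effect at all. For example, twenty disjoint subsets used in turn give the same bound as one of them used twenty times.

*Corollary 1:* Let Assumptions 1 and 2 hold. Suppose that a method makes $k$ solves in total, with right-hand sides and output in the corresponding spaces (2). It may choose its subsets adaptively among the admissible subsets with $\pi_S\le\pi<1$. Then its error is at least

$$\frac{\rho^k}{1-\gamma+\gamma\rho^k}-o(1),\qquad \rho=\frac{\gamma(1-\pi)}{\pi(1-\gamma)},\tag{3}$$

where $o(1)$ tends to zero in probability.

The factor $\rho$ is the fixed-sketch rate of [7]. For $k=1$, the value in (3) is the one-step factor of [8].

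The corollary concerns methods that obtain their directions from exact subsampled solves. It does not cover the unpreconditioned gradient as a direction, or inner solves by truncated CG.

## IV. Benefit of Disjoint Subsets

In this section, we show that a few directions can do as well as the whole space $\mathcal M_k$.

### A. Full Memory

*Theorem 2:* Let Assumptions 1 and 2 hold, and let every subset in the schedule be a single cell. Then the full-memory common-directions method attains the bound at every $k$.

The sizes, order and repetitions of the subsets are arbitrary. With one fixed subset, the method is preconditioned CG, so (3) is attained.

Disjointness cannot simply be dropped.

*Proposition 1:* Let Assumptions 1 and 2 hold with $\mathcal S_0=\{S_0\}$ and $\mathcal S_1=\{S_1\}$. Suppose that $\pi_{S_0}=\pi_{S_1}$ and that the two subsets are neither equal nor disjoint. Then $\operatorname{err}(\mathbf w_2)$ for the full-memory method tends to a limit larger than $\epsilon_2$.

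Thus the partition, adopted in [3] for locality of data access, is already strictly better than independent resampling after two iterations.

### B. Limited Memory

*Theorem 3:* Let Assumptions 1 and 2 hold. Suppose that $K\ge1$ cells of equal limiting fraction are used cyclically, one per iteration, and that the memory is $(p,q)$.

1) If $q\ge K$, the method attains the bound at every $k$.
2) If $q<K$, then whatever $p$ is, it fails to attain the bound at some $k\le K+p+1$.
3) If $p,q\ge1$, it attains the bound at every $k\le K$.
4) If $(p,q)=(0,1)$ and $K\ge3$, it fails to attain the bound at $k=3$.

For $K=1$, the first part is the usual CG recurrence. Bridson and Greif [11] found a related exact short recurrence for two preconditioners that sum to the system matrix and are applied together. The recurrence here holds in the limit and for every $K$.

The last two parts give a reason for mixing the two kinds of past directions. During the first cycle, the newest search direction has an unwanted component along older updates. That component is a multiple of the corresponding component of the previous search direction, so one stored search direction removes it.

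## V. Other Algorithmic Considerations

Take $K=20$ subsets of 5% each, as in [3]. In our setting, **Mixed** with three directions attains the bound for the first twenty iterations. Attaining it at all iterations takes 41 directions with **Mixed**, or 21 if only updates are stored. One fixed subset reaches the same limiting errors with two directions and a single factorization.

Diversity does help when several solves run in parallel. If every iteration uses all $K$ parts of an equal partition and $r=K\gamma<1$, then (1) gives

$$\delta=\rho\cdot\frac{r}{K(1-r)+r}.$$

By Theorems 1 and 2, this is the optimal factor per round within the spaces (2), and the full-memory method attains it. For $K=20$ and $r=1/2$, we have $\rho\approx0.487$ and $\delta\approx0.0232$. One parallel round is thus worth about 5.2 sequential iterations.

## VI. Conclusions

We determined what diversity among subsampled Newton directions is worth for high-dimensional least squares under Assumptions 1 and 2. Diversity within an iteration lowers the best reachable error by an explicit amount, while diversity across iterations leaves it unchanged. With disjoint subsets, the common-directions method reaches that error, and for cyclic use we found the exact memory required.

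We have not determined the limited-memory error after it departs from the bound. Our results also make no claim about the logistic loss, sparse data, strong regularization or truncated inner solves. They do suggest that a gain from changing subsets in practice comes from features absent from our model.

## Appendix

We replace the random matrices by explicit operators on a Fock space and solve the problem there. Such models are standard in free probability [12], [13]. The geometry in Lemma 2 comes from the theory of wandering subspaces for noncommuting shifts [14], [15]. We prove what we need from these theories and quote only two facts.

- **(F1)** Let $Q$ be a uniformly random orthogonal projection of rank $n$ in $R^l$, with $n/l\to\gamma$. Consider a nonempty product whose factors alternate between $Q-\gamma I$ and diagonal matrices taking fixed values on the cells, with limiting mean zero. Its trace divided by $l$ tends to zero. This is asymptotic freeness [16].
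- **(F2)** If $b/l\to\pi>\gamma$, the extreme singular values of a $b\times n$ standard Gaussian matrix, divided by $\sqrt l$, lie in $[\sqrt\pi-\sqrt\gamma-o(1),\sqrt\pi+\sqrt\gamma+o(1)]$ with probability tending to one [17].

### A. A Limiting Model

Let $\mathcal E$ be the $(d-1)$-dimensional space of real functions $a$ on the cells with $\sum_c\pi_ca(c)=0$. Its inner product is $\sum_c\pi_ca(c)a'(c)$. With a unit vector $\Omega$, form the Hilbert space

$$\mathcal F=R\Omega\oplus\mathcal E\oplus\mathcal E^{\otimes2}\oplus\cdots=R\Omega\oplus(\mathcal E\otimes\mathcal F).$$

The operators $L(a)v=a\otimes v$ satisfy $L(a)^*\Omega=0$ and $L(a)^*L(a')=\langle a,a'\rangle I$.

For a nonempty union of cells $S$, put

$$\lambda_S=\sqrt{\frac\gamma{1-\gamma}}\left(1-\frac{1_S}{\pi_S}\right),\qquad L_S=L(\lambda_S).$$

Direct computation gives

$$1-\langle\lambda_S,\lambda_T\rangle=\frac{1-r_{ST}}{1-\gamma},\qquad \|L_S\|^2=\|\lambda_S\|^2=\rho_S.\tag{4}$$

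Means over $c\subseteq S$ use the weights $\pi_c/\pi_S$, so that $\lambda_S=\operatorname{mean}_{c\subseteq S}\lambda_c$. The model Hessians are

$$\tilde H_c=(1-\gamma)(I-L_c)(I-L_c^*),\qquad \tilde H_S=\operatorname*{mean}_{c\subseteq S}\tilde H_c.$$

The operator $H$ is the mean over all cells. The model minimizer is $\Omega$, and the gradient at $w$ is $H(w-\Omega)$. Vectors of the model are not set in bold.

Write $v=\langle v,\Omega\rangle\Omega+\hat v$, and view $\hat v\in\mathcal E\otimes\mathcal F$ as an $\mathcal F$-valued function on the cells with mean zero. Then

$$(Vv)(c)\equiv\sqrt{1-\gamma}\,(I-L_c^*)v=\sqrt{1-\gamma}\,v+\sqrt\gamma\,\hat v(c).\tag{5}$$

Taking the mean square over all cells gives

$$H=I-\gamma\,\Omega\Omega^*.$$

Separating mean and variance over $c\subseteq S$ gives

$$\tilde H_S=(1-\gamma)\big[(I-L_S)(I-L_S^*)+Z_S\big],\qquad Z_S=\operatorname*{mean}_{c\subseteq S}(L_c-L_S)(L_c-L_S)^*.\tag{6}$$

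For $c\subseteq S$ we have $r_{cS}=r_S$, so $\lambda_c-\lambda_S\perp\lambda_S$. Hence $Z_SL_S=0$.

If $S$ is admissible, then $\|L_S\|<1$. Thus $R_S=(I-L_S)^{-1}$ and $\tilde H_S^{-1}$ are bounded. For admissible $S$ and $T$,

$$L(a)^*R_S=L(a)^*+\langle a,\lambda_S\rangle R_S,\tag{7}$$

$$\tilde H_SR_S=(1-\gamma)\big[(1-\rho_S)I-(I-L_S)L_S^*+Z_S\big],\tag{8}$$

$$(1-\langle\lambda_T,\lambda_S\rangle)R_T^*R_S=R_S+R_T^*-I.\tag{9}$$

The first two follow from $R_S=I+L_SR_S$ and (6). To check (9), multiply by $I-L_T^*$ on the left and $I-L_S$ on the right.

A *word* is a vector obtained from the minimizer by finitely many applications of operators $H^{-1}\tilde H_S$, and of operators $\tilde H_S^{-1}H$ with $S$ admissible. Each word has a random version and a model version.

*Lemma 1:* The $H$-inner product of two words, divided by the squared $H$-norm of the minimizer, tends to the same quantity in the model.

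*Proof:* Change variables from $\mathbf w$ to $F\mathbf w$ and divide $f$ by $C$. The quantity in question is unchanged. The Hessians become

$$I+B\qquad\text{and}\qquad \frac l{|S|}U_S^TU_S+B,$$

where $\|B\|=1/(C\sigma_{\min}(X)^2)\to0$. The minimizer becomes $(I+B)^{-1}\mathbf b$ with $\mathbf b=U^T\mathbf y$, which we scale to unit length.

The matrix $U$ has the law of $Y(Y^TY)^{-1/2}$ for a standard Gaussian $Y$. Since

$$\lambda_{\min}(U_S^TU_S)\ge\sigma_{\min}(Y_S)^2/\sigma_{\max}(Y)^2,$$

(F2) bounds the inverses for admissible $S$ with probability tending to one. We may therefore drop $B$ and approximate each inverse in norm by a polynomial, using the same polynomial in the model. It remains to find the limit of

$$\mathbf b^T(U^Ta_1U)\cdots(U^Ta_jU)\mathbf b,\tag{10}$$

where each $a_i$ is a function on the cells, regarded as a diagonal matrix.

The law of $U$ is invariant under right multiplication by orthogonal matrices, and $\mathbf b$ is independent of $U$. So we may take $\mathbf b$ uniform on the sphere. Given $U$, (10) then has variance $O(1/n)$ and mean

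$$\psi_n(a_1Qa_2\cdots Qa_j),\qquad Q=UU^T,\qquad \psi_n(x)=\operatorname{tr}(Qx)/n.$$

Consider the following rules for a linear functional $\psi$ on polynomials in a projection $Q$ and the functions on cells:

$$\psi(1)=1,\qquad \psi(Qx)=\psi(xQ)=\psi(x),$$

$$\psi\big(a_1(Q-\gamma)a_2\cdots(Q-\gamma)a_j\big)=0\quad\text{for } j\ge1,\ a_1,\dots,a_j\in\mathcal E.$$

They determine $\psi$, because every polynomial is a combination of $1$ and alternating products of $Q-\gamma$ and elements of $\mathcal E$. The functional $\psi_n$ obeys the first line exactly and the second in the limit, by (F1).

In the model, let $V$ be the map (5) from $\mathcal F$ into the $\mathcal F$-valued functions on cells, with the $\pi$-weighted inner product. Then $H=V^*V$ and $\tilde H_S=V^*(1_S/\pi_S)V$. Let $Q=VH^{-1}V^*$, let $\eta=V\Omega/\|\Omega\|_H$ be the constant function $\Omega$, and let $\psi(x)=\langle\eta,x\eta\rangle$.

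The first line of rules holds because $Q\eta=\eta$. For $a\in\mathcal E$, (5) shows that $Q-\gamma$ sends the function $c\mapsto a(c)v$ to the constant function $\sqrt{\gamma(1-\gamma)}\,a\otimes v$. Hence the product in the second line sends $\eta$ to a function of the form $c\mapsto a_1(c)v$, which is orthogonal to $\eta$.

Thus $\psi_n\to\psi$. Finally,

$$\psi(a_1Q\cdots Qa_j)=\frac{\langle\Omega,(H^{-1}V^*a_1V)\cdots(H^{-1}V^*a_jV)\Omega\rangle_H}{\|\Omega\|_H^2},$$

which is the model version of (10). ∎

### B. One Iteration in the Model

Call a finite-dimensional subspace $M\subset\mathcal F$ *co-invariant* if $L(a)^*M\subseteq M$ for all $a\in\mathcal E$. Such a space is contained in

$$N=R\Omega\oplus(\mathcal E\otimes M).$$

Let $W=N\ominus M$, and let $z$ be the orthogonal projection of $\Omega$ onto $M^\perp$. Then $z\in W$.

*Lemma 2:* Let $M$ be co-invariant, let $\mathcal S$ be a collection of admissible subsets, and let $M'=\sum_{S\in\mathcal S}\tilde H_S^{-1}N$.

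1) For $S\in\mathcal S$, we have $\tilde H_S^{-1}N=R_SN=M\oplus R_SW$, with orthogonal summands.
2) The space $M'$ is co-invariant, and $\dim M'=\dim M+|\mathcal S|\dim W$.
3) The projection $z'$ of $\Omega$ onto $M'^\perp$ satisfies $z-z'\in\operatorname{span}\{R_Sz:S\in\mathcal S\}$ and $\|z'\|^2=\delta(\mathcal S)\|z\|^2$. For $\mathcal S=\{S\}$,
$$z'=z-(1-\rho_S)R_Sz.$$

*Proof:* Every $L(a)^*$ maps $N$ into $M$, and every $L(a)$ maps $M$ into $N$. By (8), $\tilde H_SR_S$ maps $N$ into itself. It is injective, hence onto, so $\tilde H_S^{-1}N=R_SN$. This space contains $M$ because $(I-L_S)M\subseteq N$.

The space $M^\perp$ is invariant under every $L(a)$, and hence under $R_S$. Thus $R_SW\perp M$, and counting dimensions proves part 1.

For $v\in W$, we have

$$R_Sv-v=\lambda_S\otimes R_Sv\in\mathcal E\otimes M^\perp=N^\perp.$$

Hence, for $v,v'\in W$,

$$\langle v',R_Sv\rangle=\langle v',v\rangle,\qquad \langle R_Tv',R_Sv\rangle=\langle v',v\rangle+\langle\lambda_T,\lambda_S\rangle\langle R_Tv',R_Sv\rangle.$$

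By (4), this gives

$$\langle R_Tv',R_Sv\rangle=(1-\gamma)G_{ST}\langle v',v\rangle.\tag{11}$$

Taking $M=\{0\}$ shows that $(1-\gamma)G$ is the Gram matrix of the vectors $R_S\Omega$. By (7), these are eigenvectors of $L(a)^*$ with eigenvalues $\langle a,\lambda_S\rangle$, which are distinct for generic $a$. So $G$ is positive definite, and (11) gives the dimension of $M'$. Co-invariance of $M'$ follows from (7).

If $v\in W$ is orthogonal to $z$, then $R_Sv$ is orthogonal to $z$ and to every $R_Tz$. Therefore $z-z'$ is the projection of $z$ onto the span of the $R_Sz$. These vectors have Gram matrix $(1-\gamma)\|z\|^2G$, and each has inner product $\|z\|^2$ with $z$. Part 3 follows from (1). ∎

Let $M_k$ and $N_k$ be the model versions of (2).

*Lemma 3:* For every $k$, the space $M_k$ is co-invariant, $(I-L_c^*)M_k=M_k$ for all cells $c$, and $N_k=R\Omega\oplus(\mathcal E\otimes M_k)$.

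*Proof:* The first two claims hold for $k=0$. If they hold for $k$, then

$$N_k=R\Omega+\sum_c(I-L_c)M_k.$$

Since $\sum_c\pi_cL_c=0$, this space contains $M_k$, and hence every $L_cM_k$. The $\lambda_c$ span $\mathcal E$, which proves the third claim.

By Lemma 2, $M_{k+1}=\sum_SR_SN_k$ is co-invariant. For $v\in N_k$, (4) and (7) give

$$(I-L_c^*)R_Sv=\frac{1-r_{cS}}{1-\gamma}R_Sv-L_c^*v.$$

Here $L_c^*v\in M_k$, and $r_{cS}\in\{0,r_S\}$ is less than one. So the image of $M_{k+1}$ under $I-L_c^*$, which contains $M_k$, also contains $R_Sv$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Let $z_k$ be the projection of $\Omega$ onto $M_k^\perp$. By Lemmas 2 and 3,

$$\langle z_k,\Omega\rangle=\|z_k\|^2=\theta_k.$$

Put

$$\alpha_k=\frac{1-\gamma}{1-\gamma+\gamma\theta_k},\qquad w_k=\alpha_k(\Omega-z_k)\in M_k.$$

From $H=I-\gamma\Omega\Omega^*$ we obtain

$$H(\Omega-w_k)=\alpha_kz_k\perp M_k.\tag{12}$$

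Thus $w_k$ is the model minimizer over $M_k$. Its relative error is

$$\frac{\langle\Omega,\alpha_kz_k\rangle}{1-\gamma}=\epsilon_k.$$

To pass to the random problem, we must exclude extra dimensions of $\mathcal M_k$ that vanish in the limit, since large coefficients could exploit them.

Unfolding (2) gives finite families of words that span $\mathcal M_k$ and $H^{-1}\mathcal N_k$. The same words span their model versions. By Lemma 1, with probability tending to one, the random dimensions are at least the model dimensions.

In the other direction, each $\tilde H_S^{-1}\mathcal N_k$ contains $\mathcal M_k$, so

$$\dim\mathcal M_{k+1}\le\dim\mathcal M_k+|\mathcal S_k|(\dim\mathcal N_k-\dim\mathcal M_k).$$

Extend a basis of $\mathcal M_k$ to one of $\mathcal M_{k+1}$ by vectors $\mathbf v$, each lying in some $\tilde H_S^{-1}\mathcal N_k$. For each of them, a nontrivial combination of the $d$ vectors $\tilde H_c\mathbf v$, namely $\tilde H_S\mathbf v$, already lies in $\mathcal N_k$. Hence

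$$\dim\mathcal N_{k+1}\le\dim\mathcal N_k+(d-1)(\dim\mathcal M_{k+1}-\dim\mathcal M_k).$$

By Lemmas 2 and 3, both relations are equalities in the model. Induction shows that the random and model dimensions agree with probability tending to one.

Consequently, words that form a basis of $M_k$ also form a basis of $\mathcal M_k$ with probability tending to one. Their normalized Gram matrix has a nonsingular limit. So the coefficients of the minimizer over $\mathcal M_k$, and its error, converge to those of the model. This proves Theorem 1.

For Corollary 1, list the solves in the order in which they are made and regard each as one iteration. There are finitely many possible lists of $k$ admissible subsets, so Theorem 1 holds for all of them simultaneously. For each list, $\theta_k\ge\rho^k$, and $\epsilon_k$ is increasing in $\theta_k$. ∎

### D. Proof of Theorem 2

The *model directions* are the updates $u_j=w_{j+1}-w_j$ and the search directions at the points $w_j$. By (12), the latter are $\alpha_j\tilde H_S^{-1}z_j$.

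*Lemma 4:* Suppose that the method attains the bound at $0,\dots,k$, and consider the model directions corresponding to the columns of $P_k$. If their span contains $u_k$, the method attains the bound at $k+1$. If they are linearly independent and their span does not contain $u_k$, then $\operatorname{err}(\mathbf w_{k+1})$ tends to a limit larger than $\epsilon_{k+1}$.

*Proof:* For $j\le k$, the identity of Pythagoras shows that $\mathbf w_j$ differs from the minimizer over $\mathcal M_j$ by $o(\|\mathbf w^*\|_H)$ in $H$-norm. Up to such an error, $\mathbf w_j$ is therefore the same combination of words as $w_j$.

The operators $\tilde H_S^{-1}H$ are bounded in $H$-norm with probability tending to one, so the corresponding statement holds for each column of $P_k$. By Lemma 1, all normalized $H$-inner products among these vectors and $\mathbf w^*$ converge to their model values.

In the first case, the coefficients that produce $u_k$ give a feasible step whose error tends to $\epsilon_{k+1}$. Theorem 1 gives the matching lower bound.

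In the second case, the limiting Gram matrix is nonsingular. So the error tends to the model minimum over an affine subspace of $M_{k+1}$ that does not contain the unique minimizer $w_{k+1}$. ∎

If $S$ is a cell, then $Z_S=0$. Equations (4), (6) and (9) give

$$(1-r_S)\tilde H_S^{-1}z_k=R_Sz_k+h_k^S,\qquad h_k^S\equiv(R_S^*-I)z_k.\tag{13}$$

Let $Y_k$ be the span of the vectors $R_Sz_j$ with $j<k$ and $S\in\mathcal S_j$. By Lemma 2, $\Omega-z_k\in Y_k$. We claim that $Y_k$ is co-invariant and equals the span of the model search directions before iteration $k$.

This is trivial for $k=0$. If it holds for $k$, then

$$L(a)^*z_k=-L(a)^*(\Omega-z_k)\in Y_k,$$

so $h_k^S=R_S^*L_S^*z_k\in Y_k$. By (13), the new search directions extend $Y_k$ to $Y_{k+1}$. By (7), $Y_{k+1}$ is co-invariant. This proves the claim.

Since $u_k\in Y_{k+1}$, Lemma 4 and induction prove Theorem 2. ∎

### E. Proof of Theorem 3

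Let $S_k$ be the subset at iteration $k$, and let $r$ and $\rho$ be the common values of $r_S$ and $\rho_S$. Put

$$v_k=R_{S_k}z_k,\qquad s_k=v_k+h_k^{S_k}.$$

By (13), $s_k$ is a positive multiple of the model search direction. Lemma 2 and its proof give

$$z_{k+1}=z_k-(1-\rho)v_k,\qquad v_k\in M_{k+1}\ominus M_k,\qquad \langle v_k,z_j\rangle=\rho^k\quad(j\le k).\tag{14}$$

In particular, the $v_k$ are nonzero and mutually orthogonal.

The updates $u_0,\dots,u_k$ are nonzero and $H$-orthogonal, so they form a basis of $Y_{k+1}$. By (12), the coefficient of $u_j$ in a vector $v\in Y_{k+1}$ is a positive multiple of

$$\langle v,Hu_j\rangle=\alpha_j\langle v,z_j\rangle-\alpha_{j+1}\langle v,z_{j+1}\rangle.\tag{15}$$

The coefficient of $u_k$ in $s_k$ is nonzero, because $s_k\notin Y_k$.

For a cell $S$ in the cycle, (9) gives

$$R_S^*v_k=\frac{v_k+h_k^S}{1-\langle\lambda_S,\lambda_{S_k}\rangle}.$$

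Apply $R_S^*-I$ to the first identity in (14), and use (4) and $(1-\gamma)(1-\rho)=1-r$. This yields $h_0^S=0$ and

$$h_{k+1}^S=\begin{cases}-\rho v_k,&S=S_k,\\ r\,(v_k+h_k^S)-\rho v_k,&S\ne S_k.\end{cases}\tag{16}$$

*Part 1.* Let $k\ge K$ and $j\le k-K$. Since $S_k=S_{k-K}$ and $z_j\in N_{k-K}$, we have $\tilde H_{S_k}^{-1}z_j\in M_k$. This vector is orthogonal to $z_k$, so by symmetry of $\tilde H_{S_k}^{-1}$,

$$\langle s_k,z_j\rangle=0.\tag{17}$$

By (15), $s_k$ involves only $u_{k-K},\dots,u_k$. Hence $u_k$ lies in the span of $s_k$ and the last $K$ updates. For $k<K$, the same holds because all earlier updates are stored. Lemma 4 and induction finish this part.

*Part 2.* For $k\ge K$, (16) shows that the coefficient of $v_{k-K}$ in $s_k$ is $-\rho r^{K-1}$. By (14), (15) and (17),

$$\langle s_k,Hu_{k-K}\rangle=\alpha_{k-K+1}(1-\rho)\langle s_k,v_{k-K}\rangle\ne0.$$

Thus the earliest update occurring in $s_k$ is exactly $u_{k-K}$.

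Suppose that the bound is attained up to $k=K+p$. Up to scaling, the model directions at that iteration are $s_K,\dots,s_{K+p}$ and $u_{k-q},\dots,u_{k-1}$. Their earliest updates have the indices $0,\dots,p$ and $k-q,\dots,k-1$.

These indices are distinct because $q<K$, and all are less than $k$. So the directions are linearly independent and do not span $u_k$. By Lemma 4, the bound is not attained at $k+1$.

*Part 3.* By (16), $h_k^S$ is the same for all cells not used before iteration $k$. Hence, for $1\le k\le K-1$,

$$s_k-r\,s_{k-1}=v_k-\rho\,v_{k-1}.\tag{18}$$

By (14), the right side is orthogonal to $z_0,\dots,z_{k-1}$. By (15), it is a combination of $u_k$ and $u_{k-1}$, and the coefficient of $u_k$ is nonzero. Therefore

$$u_k\in\operatorname{span}\{s_k,s_{k-1},u_{k-1}\}.$$

Since $u_0$ is a multiple of $s_0$, Lemma 4 gives the claim.

*Part 4.* The bound is attained at $k=1,2$, since no direction has yet been discarded. From $s_1=v_1+(r-\rho)v_0$ and (14), we have $\langle s_1,z_0\rangle=r$ and $\langle s_1,z_1\rangle=\rho$. Then (18) and (15) give

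$$\langle s_2,Hu_0\rangle=r\langle s_1,Hu_0\rangle=r(\alpha_0r-\alpha_1\rho)=\frac{r\gamma(1-r)^2}{1-\gamma+\gamma\rho}>0.$$

So $s_2$ and $u_1$ are independent and do not span $u_2$, and Lemma 4 applies. ∎

### F. Proof of Proposition 1

Write $\lambda_i=\lambda_{S_i}$, $L=L_{S_1}$, $Z=Z_{S_1}$, $\tilde H=\tilde H_{S_1}$ and $\omega=\langle\lambda_0,\lambda_1\rangle$. Let $\rho$ be the common value of $\rho_{S_0}$ and $\rho_{S_1}$, and put $v_i=R_{S_i}z_i$.

The space $\mathcal M_1$ is one-dimensional, so the bound is attained at $k=1$. The next model directions are multiples of $v_0$ and $\tilde H^{-1}z_1$. They are independent, because only the first is orthogonal to $z_1$.

The update $u_1$ is a combination of $v_0$ and $v_1$ with a nonzero coefficient on $v_1$. By Lemma 4, it suffices to show that $\tilde H(v_1-\beta v_0)$ is not a multiple of $z_1$ for any $\beta$.

We have

$$v_0=\Omega+\lambda_0\otimes v_0,\qquad z_1=\rho\,\Omega-(1-\rho)\lambda_0\otimes v_0.$$

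Hence $L^*v_0=\omega v_0$ and $Zv_0=\zeta\otimes v_0$, where

$$\zeta=\operatorname*{mean}_{c\subseteq S_1}\langle\lambda_c-\lambda_1,\lambda_0\rangle(\lambda_c-\lambda_1).$$

The function $\zeta$ vanishes outside $S_1$. Since $S_1$ meets both $S_0$ and its complement, $\langle\lambda_c,\lambda_0\rangle$ is not constant over $c\subseteq S_1$. So $\langle\zeta,\lambda_0\rangle>0$, and $\zeta\ne0$.

By (6) and (8),

$$\frac{\tilde H(v_1-\beta v_0)}{1-\gamma}=(1-\rho)z_1-\beta_1(I-L)v_0-\beta_2\,\zeta\otimes v_0,$$

where

$$\beta_2=1-\rho+\beta,\qquad \beta_1=(1-\omega)\beta_2-(1-\rho).$$

Suppose that $\beta_1(I-L)v_0+\beta_2\,\zeta\otimes v_0=tz_1$ for some $t$. Comparing the components along $\Omega$ and in $\mathcal E\otimes v_0$ gives

$$\beta_1=t\rho,\qquad t(\lambda_0-\rho\lambda_1)+\beta_2\zeta=0.$$

On a cell of the nonempty set $S_0\setminus S_1$, we have $\lambda_0<0<\lambda_1$ and $\zeta=0$. Thus $t=0$, and so $\beta_1=\beta_2=0$. This contradicts $\beta_1=(1-\omega)\beta_2-(1-\rho)$, because $\rho<1$. ∎
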